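# Belief-Averaging, Hazard-Averaging, and Acts with Few Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandl (2021) characterizes belief-averaging and relative utilitarianism by six axioms. We take the states to be the points of an interval, such as dates, and let his two main axioms constrain only acts that switch outcomes at most $k$ times. With at least three agents and four outcomes, and after two corrections concerning complete indifference, the characterization holds if and only if $k\ge2$. For $k=1$, a function that averages hazard rates satisfies all the axioms and is time consistent. With infinitely many outcomes it is the only such function, up to possible complete social indifference at profiles where no agent is completely indifferent. Given faithfulness and continuity, Brandl's monotonicity axiom follows from its three-switch instances but not from its two-switch instances. In contrast, the aggregation theorem of Gilboa, Samet, and Schmeidler needs $n^2+O(n)$ switches in the worst case for $n$ agents and at least $n+2$ outcomes.

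---

Gilboa, Samet, and Schmeidler (2004) extended Harsanyi's (1955) aggregation theorem to agents who disagree about probabilities. To avoid the impossibility found by Mongin (1995), they apply the Pareto principle only to acts whose distribution over outcomes is agreed upon. Brandl (2021) made this idea the basis of a multi-profile theory. His restricted monotonicity and independence of redundant acts, together with four further axioms, single out *belief-averaging and relative utilitarianism* (BARU).

Both results obtain the acts they need from Lyapunov's convexity theorem, which gives no control over how complicated these acts are. This is easiest to appreciate in Brandl's closing interpretation, where states are dates, acts are outcome streams, and beliefs are discounting functions. One may accept an axiom for a permanent reform, which switches the outcome once, or for a temporary measure, which switches it twice. Accepting it for arbitrary measurable streams is a larger commitment.

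We ask how far this commitment can be reduced. Table 1 gives the answers. The characterization of BARU needs exactly two switches, whatever the number of agents. The single-profile theorem on which its original proof rests needs a number that grows quadratically.

| Statement | Switches needed | Source |
|---|---|---|
| The six axioms characterize BARU | $2$ | Theorem 1 |
| Full restricted monotonicity follows, given faithfulness and continuity | $3$ | Theorem 3 |
| Preserving unanimous probabilities forces affine pooling of $n$ beliefs | $2n-1$ | Proposition 1 |
| Restricted Pareto forces linear aggregation ($n$ agents, at least $n+2$ outcomes) | between $n^2$ and $n^2+3n-2$ | Theorem 4 |

*Table 1. The first two rows use the axioms of Section 2. The last two are worst-case bounds for $n\ge2$.*

**Discussion of the bounds.** With one switch, a different aggregation method becomes available, and it is time consistent.

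**Example 1.** Two agents discount exponentially at 1% and 5%. BARU mixes their discounting functions, so society's discount rate declines over time. If the agents aggregate again at a later date, society changes its preferences. Now let the weight that society puts on the time after any date be the *geometric* mean of the agents' weights. Society then discounts exponentially at 3%, and aggregating again changes nothing.

We call the second method *hazard-averaging*. Combined with relative utilitarianism, it satisfies all six axioms for one-switch acts, and Theorem 2 characterizes it when there are infinitely many outcomes. Time consistency is thus compatible with applying the axioms to permanent reforms, but not with extending them to all two-switch acts.

Section 3 states the results, Section 4 constructs the examples behind the lower bounds, and Section 5 discusses earlier work. The remaining proofs are in the appendix.

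## 1. Preferences, Switches, and Social Welfare Functions

The set of **states** is $\Omega=[0,1]$ with its Borel sets $\mathcal E$. A **belief** is a non-atomic, countably additive probability measure. For a belief $\pi_i$ we write $F_i(t)=\pi_i([0,t])$ and $T_i=1-F_i$. Calendar time $s\ge0$ corresponds to $t=1-e^{-s}$, so exponential discounting at rate $r$ has $T(t)=(1-t)^r$.

The measurable space $O$ of **outcomes** has at least four elements and measurable singletons. An **act** is a measurable map $f\colon\Omega\to O$, and $f_*\pi$ is its distribution under $\pi$. The **bet** $xEy$ yields $x$ on $E$ and $y$ elsewhere.

An act has **at most $k$ switches** if $\Omega$ can be partitioned into at most $k+1$ intervals on which it is constant. These acts form the set $\mathcal A_k$. The switches of an event are those of its indicator. An **arc** is an event with at most two switches, that is, an interval or the complement of one.

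Let $\mathcal U$ be the set of measurable functions $O\to\mathbb R$ with infimum 0 and supremum 1. All preferences maximize subjective expected utility. Each is either **complete indifference** or is identified with a unique pair $(\pi,u)$ of a belief and some $u\in\mathcal U$. Utility functions are **equivalent** if they differ by a positive affine transformation.

The set $I$ of **agents** is finite, with $|I|\ge3$. In a **profile** $P$, the agents who are not completely indifferent are **concerned** and form the set $I_P$. Agent $i\in I_P$ has preferences $(\pi_i,u_i)$. Making $i$ completely indifferent gives $P_{\sim i}$, and doing so for any set of agents gives a **subprofile**. In a **common utility profile**, all agents are concerned and their utility functions are equivalent to $u$ or $-u$ for a single $u$.

A **social welfare function** (SWF) $\Phi$ assigns a preference relation to each profile. It is **decided** at $P$ if $\Phi(P)$ is not complete indifference, in which case we write $\Phi(P)=(\pi_0,u_0)$.

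Two SWFs are central. Both use the utility function $S=\sum_{i\in I_P}u_i$ and return complete indifference if $S$ is constant. With $n=|I_P|$, their beliefs are given by
$$
T_0=\frac1n\sum_{i\in I_P}T_i\quad\text{(BARU)},\qquad\qquad T_0=\prod_{i\in I_P}T_i^{1/n}\quad\text{(HARU)}.
$$
HARU stands for *hazard-averaging and relative utilitarianism*, since it averages the hazard rates $-T_i'/T_i$ where these exist.

## 2. Axioms for Acts with Few Switches

**Restricted monotonicity ($\mathrm{RM}_k$).** For $i\in I_P$ and $f,g\in\mathcal A_k$, the relation $\Phi(P)$ ranks $f$ and $g$ as $i$ does in each of the following cases.

1. $\Phi(P_{\sim i})=(\rho,v)$ is indifferent between $f$ and $g$, and $f_*\rho=f_*\pi_i$ and $g_*\rho=g_*\pi_i$.
2. $\Phi(P_{\sim i})$ is complete indifference, and either $I_P=\{i\}$ or $f$ and $g$ are constant.

We write RM for the same axiom imposed on all acts.

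Let $\mathcal A(\mathcal E',O')$ be the set of acts that are measurable for a sub-sigma-algebra $\mathcal E'$ and take values in $O'\subset O$. It is **co-redundant** for $P$ if the agents' beliefs are non-atomic on $\mathcal E'$ and every act is unanimously indifferent to one of its members.

**Independence of redundant acts ($\mathrm{IRA}_k$).** Suppose $\mathcal A'=\mathcal A(\mathcal E',O')$ is co-redundant for $P$ and $P'$, and each agent ranks $\mathcal A'$ in the same way in both. Then $\Phi(P)$ and $\Phi(P')$ agree on $\mathcal A'\cap\mathcal A_k$.

The other four axioms do not involve $k$.

- **Faithfulness.** $\Phi$ is not decided if $I_P=\emptyset$.
- **No belief imposition.** If $i\in I_P$, $\Phi(P_{\sim i})=(\rho,v)$, $\Phi(P)=(\pi_0,u_0)$, and $\rho\ne\pi_i$, then $\pi_0\ne\pi_i$.
- **Continuity.** For each fixed set of concerned agents, $\Phi$ is decided on an open set of profiles and is continuous there. Beliefs carry the total variation metric and $\mathcal U$ carries the uniform metric.
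- **Anonymity.** Permuting the agents leaves $\Phi$ unchanged.

Together, these six conditions are the **$k$-switch axioms**. BARU satisfies them for every $k$.

**Remark 1 (Complete indifference).** We depart from Brandl's wording in two places. Both changes weaken the axioms, and BARU needs both in order to satisfy them.

First, he lets a completely indifferent society hold any belief in the premise of restricted monotonicity. If two agents' utilities cancel, this forces society to adopt the belief of a third agent, whereas BARU averages all three beliefs. Case 2 above avoids this.

Second, in his topology the only neighborhood of complete indifference is the whole space. Continuity would then prevent an unconcerned agent from ever changing the preferences of a decided society. We therefore hold $I_P$ fixed.

## 3. Characterizations and Thresholds

**Theorem 1.** *If $\Phi$ satisfies the 2-switch axioms, it coincides with BARU at every profile that is not a common utility profile. This is false for the 1-switch axioms, which HARU satisfies.*

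The original proof starts by applying the theorem of Gilboa et al. to $\Phi(P_{\sim i})$ and agent $i$. With two switches that step fails, as Function 2 below shows. Instead, we use independence of redundant acts to move the pieces of a complicated event, one at a time, until they form an arc. Each move fixes an interval of social probability $1/2$, which serves as a yardstick and shows that social probabilities are preserved. Restricted monotonicity then applies to the arc.

For the next result, suppose that $T_i(t)>0$ for all $i\in I_P$, and let $P^t$ arise from $P$ by conditioning these agents' beliefs on $[t,1]$. We call $\Phi$ **time consistent** if, in this situation, $\Phi(P)=(\pi_0,u_0)$ implies
$$T_0(t)>0\qquad\text{and}\qquad\Phi(P^t)=\big(\pi_0(\,\cdot\mid[t,1]),\,u_0\big).$$

**Theorem 2.** *HARU is time consistent. Conversely, let $O$ be infinite and let $\Phi$ be time consistent and satisfy the 1-switch axioms. Then $\Phi$ coincides with HARU at every profile at which $\Phi$ is decided or some agent is unconcerned.*

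BARU is not time consistent when exactly two agents are concerned, discount as in Example 1, and have utilities that do not cancel. So for finite and infinite $O$ alike, time consistency is compatible with the $k$-switch axioms exactly when $k\le1$.

Brandl's Proposition 1 derives linear aggregation without independence of redundant acts. That route costs one more switch.

**Theorem 3.** *Given faithfulness and continuity, $\mathrm{RM}_3$ implies RM. In contrast, some SWF satisfies $\mathrm{RM}_2$, faithfulness, no belief imposition, continuity, and anonymity, although its belief is not always an affine combination of the agents' beliefs. This SWF violates RM.*

These thresholds do not depend on the number of agents. The single-profile thresholds do.

**Proposition 1.** *Let $n\ge2$ and let $\pi_0,\dots,\pi_n$ be beliefs. Suppose that $\pi_0(E)=c$ whenever $E$ has at most $2n-1$ switches and $\pi_1(E)=\dots=\pi_n(E)=c$. Then $\pi_0$ is an affine combination of $\pi_1,\dots,\pi_n$. This is false for $2n-2$ switches.*

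Now consider $n$ agents $(\pi_i,u_i)$ and a society $(\pi_0,u_0)$. Call an act a **lottery** if it has the same distribution under $\pi_1,\dots,\pi_n$. The **restricted Pareto condition on $\mathcal A_k$** requires society to be indifferent between two lotteries in $\mathcal A_k$ whenever all agents are. Let $K$ be the least $k$ for which this condition always implies the conclusion of Gilboa et al.: $\pi_0$ is an affine combination of the $\pi_i$, and $u_0$ is a linear combination of the $u_i$ plus a constant.

**Theorem 4.** *Let $n\ge2$ and $d=\min\{n,|O|-2\}$. Then*
$$nd\le K\le nd+3n-2.$$
*The lower bound persists if society must also respect weak and strict Pareto dominance between lotteries in $\mathcal A_k$.*

## 4. Necessity of the Switches

The following constructions prove all the lower bounds.

**Function 1 (Hazard-averaging).** HARU is faithful and anonymous. It is time consistent because conditioning on $[t,1]$ divides each $T_i$ by $T_i(t)$ there.

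*Restricted monotonicity.* Case 2 is immediate. In case 1, $T_0=T_{\sim i}^{(n-1)/n}T_i^{1/n}$, where $T_{\sim i}$ belongs to $\rho$. A non-constant one-switch act has the same distribution under $\rho$ and $\pi_i$ exactly when $T_{\sim i}=T_i$ at the switch. It then has this distribution under $\pi_0$ too. Since $S=(S-u_i)+u_i$, $\mathrm{RM}_1$ follows.

*No belief imposition.* If $T_0=T_i$, the same formula gives $T_{\sim i}=T_i$ wherever $T_i>0$. By continuity and monotonicity, they are equal everywhere.

*Independence of redundant acts.* The hypothesis implies that $I_P=I_{P'}$, that $\pi_i=\pi_i'$ on $\mathcal E'$, and that $u_i=u_i'$ on $O'$ (Brandl, 2021, end of the proof of Proposition 2). If $E\in\mathcal E'$ is an initial interval and $x,y\in O'$, the social value of $xEy$ depends only on these data.

*Continuity.* The function $x\mapsto x^{1/n}$ is absolutely continuous on $[0,1]$, so it is a limit of polynomials in variation norm. Composing with $T_i$ preserves variation, and multiplication is continuous in variation norm. Hence $T_i\mapsto T_i^{1/n}$ is a uniform limit of continuous maps, and $T_0$ depends continuously on the beliefs.

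**Function 2 (Exponential mean of distribution functions).** Use the utility function $S$ and the belief
$$F_0=\log\Big(\frac1n\sum_{i\in I_P}e^{F_i}\Big).$$
Faithfulness, anonymity, and no belief imposition are immediate, and continuity follows as above. For $\mathrm{RM}_2$, observe that
$$F_0-F_i=\log\frac{(n-1)e^{F_{\sim i}-F_i}+1}{n}.$$
If $\rho$ and $\pi_i$ agree on an interval, then $F_{\sim i}-F_i$ takes equal values at its endpoints, so $\pi_0$ agrees with them too. Every level set of a two-switch act is an arc, which gives $\mathrm{RM}_2$.

Let two concerned agents have utilities that do not cancel and uniform beliefs on the two halves of $\Omega$. Then $F_0(t)=\log((e^{2t}+1)/2)$ on the first half, so $\pi_0$ is not an affine combination of their beliefs. By the theorem of Gilboa et al., RM fails.

**Example 2 (Lower bound in Proposition 1).** Identify $\Omega$ with $[-1,1]$. Let $\pi_n$ be uniform, let $\pi_j$ have density $(1+t^{2j-1})/2$ for $1\le j<n$, and let $\pi_0$ have density $(1+t^{2n-1})/2$. Then $\pi_0$ is outside the span of the others.

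If $E$ has at most $2n-2$ switches, then $E$ or its complement consists of $n-1$ possibly degenerate intervals with endpoints $a_l\le b_l$. Agreement of $\pi_1,\dots,\pi_n$ on $E$ means that $\sum_l a_l^{2j}=\sum_l b_l^{2j}$ for $j<n$. By Newton's identities, the multisets $\{a_l^2\}$ and $\{b_l^2\}$ coincide. The equation therefore also holds for $j=n$, and $\pi_0(E)=\pi_n(E)$.

**Example 3 (Lower bound in Theorem 4).** Give the agents uniform beliefs on $n$ disjoint intervals, and let $\pi_0$ be their average. A lottery that gives positive probability to $r$ outcomes switches at least $r-1$ times inside each interval. With fewer than $nd$ switches, it has $r\le d$.

Fix distinct outcomes $x_0,\dots,x_d,z$ and treat all others as copies of $x_0$. For $1\le i\le d$, let $u_i(x_i)=1$, $u_i(z)=1/(d+1)$, and $u_i=0$ otherwise. Any further agents have utility $u_1$. Society's utility function is
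$$\sum_{i=1}^d u_i+\eta\mathbf 1_z,\qquad 0<\eta<\frac1{d+1}.$$
It is not affine in the $u_i$, since each $u_i(z)$ is the average of $u_i(x_0),\dots,u_i(x_d)$.

Let $\xi=(\xi_0,\dots,\xi_d,\zeta)$ be the difference between the distributions of two lotteries with fewer than $nd$ switches. It has at most $d$ positive and at most $d$ negative entries. Suppose that $u_i\cdot\xi=\xi_i+\zeta/(d+1)\ge0$ for $1\le i\le d$, and let $D$ be the sum of these numbers. Then $\xi_0=-D-\zeta/(d+1)$, and society's utility difference is $D+\eta\zeta$.

- If $D=0$, then $\xi_0=\dots=\xi_d=-\zeta/(d+1)$. This forces $\zeta=0$, so society is indifferent.
- If $D>0$ and $\zeta\ge0$, society's preference is strict.
- If $D>0$ and $\zeta<0$, then $\xi_1,\dots,\xi_d>0$, so $\xi_0\le0$. Hence $D\ge-\zeta/(d+1)>-\eta\zeta$, and the preference is again strict.

**Remark 2 (Exponential discounting).** Quadratic growth does not depend on disjoint supports. Take any $n$ distinct exponential discount rates. Their densities form a Chebyshev system, so some linear combination of them changes sign exactly at any prescribed set of at most $n-1$ interior points. If all agents give $E$ probability $c\in(0,1)$, then $\mathbf 1_E-c$ is orthogonal to every such combination. So $E$ has at least $n$ switches, and a lottery on $r\ge2$ outcomes has at least $rn/2$. Example 3 therefore works for these beliefs whenever $k<n(d+1)/2$.

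## 5. Related Literature on Aggregation and Consensus Division

The model and axioms are Brandl's (2021), who builds on Dhillon and Mertens (1999). Sprumont (2019) and Peitler and Schlag (2026) obtain forms of relative utilitarianism from stronger independence conditions. The last part of our proof of Theorem 2 compares weights by adding auxiliary outcomes, a device familiar from that literature. Reducing linear pooling to events of probability $1/2$ is an idea of Gilboa et al. (2004). To our knowledge, the number of switches these characterizations need has not been studied.

Geometric means are known to go with dynamic consistency. Genest (1984) and Dietrich (2021) derive geometric pooling of densities or probabilities from consistency with Bayesian updating. Closest to Theorem 2 are Chambers, Echenique, and Miller (2023). For agents with a common utility function, they characterize geometric means of discount factors using time consistency and a Pareto condition for dated rewards. The insight that a Pareto condition for simple streams can leave room for time consistency is thus not new. Theorem 2 differs in that it pools the tails $T_i$, allows different utility functions, and determines the utility weights as well.

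The single-profile bounds draw on consensus division (Hobby and Rice, 1965; Stromquist and Woodall, 1985; Alon, 1987; Goldberg and Li, 2023). That literature asks how many cuts produce one agreed division in given proportions. We ask how many produce enough agreed divisions to constrain society's preferences. The splitting step in Proposition 1 refines the halving argument of Stromquist and Woodall. The disjoint supports in Example 3 are the standard lower-bound instance for necklace splitting, and Example 2 uses the classical size bound in the Prouhet–Tarry–Escott problem. Function 2 uses the translation equivariance of exponential means (Nagumo, 1930).

## 6. Discussion

**What is restricted.** The bound $k$ limits the social comparisons that the two main axioms prescribe. Society is still assumed to maximize subjective expected utility over all acts, and co-redundancy is still defined by reference to all acts. No belief imposition is not used in the uniqueness proofs. We retain it so that the examples have to meet the whole list of axioms.

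**What remains undetermined.** Theorem 4 leaves a gap of $3n-2$. Theorem 2 does not cover finite outcome sets. It also does not exclude complete social indifference on a nowhere dense set of profiles at which everyone is concerned.

## APPENDIX: Proofs

We use Brouwer's fixed point theorem and two other classical results.

- **Hobby–Rice.** For any $N$ finite non-atomic signed measures on $\Omega$, there is a function $\Omega\to\{\pm1\}$ with at most $N$ switches whose integral is zero under each.
- **Steinitz.** A point interior to the convex hull of a set in $\mathbb R^m$, $m\ge1$, is interior to the convex hull of at most $2m$ of its points.

### A. Dividing the State Space

**Lemma 1.**

(a) *Let $\mu,\mu'$ be finite non-atomic measures on an interval, with $\mu\neq0$. If subintervals of equal $\mu$-measure have equal $\mu'$-measure, then $\mu'$ is a multiple of $\mu$.*

(b) *If two preference relations agree on the two-switch acts with outcomes in $O'$ and strictly rank two outcomes in $O'$, they have the same belief and equivalent utilities on $O'$.*

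(c) *For beliefs $\rho,\pi$ and $c\in[0,1]$, some arc $E$ has $\rho(E)=\pi(E)=c$.*

*Proof.* For (a), cut the interval into $m$ intervals of equal $\mu$-measure and let $m\to\infty$. For (b), apply (a) to bets on intervals, and then compare bets with constant acts.

For (c), push both beliefs to the circle $\mathbb R/\mathbb Z$ by the distribution function of $(\rho+\pi)/2$. Their average becomes Lebesgue measure. The $\rho$-measure of $[s,s+c]$ is continuous in $s$ and has mean $c$, so it equals $c$ for some $s$. Take the preimage. ∎

**Lemma 2.** *Let $\mu=(\mu_1,\dots,\mu_N)$ be $N\ge2$ beliefs, and let $W\subset\mathbb R^N$ be the span of the range of $\mu$. There is a cone $C$, open in $W$ and containing $\mathbf 1=(1,\dots,1)$, with the following property. For all $b_1,\dots,b_r\in C$ and all small $\varepsilon>0$, there are disjoint events $E_j$ with $\mu(E_j)=\varepsilon b_j$, each a union of at most $N$ intervals. Moreover, any act that is constant on each $E_j$ and on the remainder has at most $rN+2N-2$ switches.*

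*Proof.* Pushing forward by a distribution function, we may assume that the average of the $\mu_i$ is Lebesgue measure. Then $\gamma(t)=\mu([0,t])$ is Lipschitz, and its derivatives lie in $H=\{w\in W:\sum_i w_i=N\}$.

The point $\mathbf 1=\int\gamma'$ is interior, relative to $H$, to the convex hull of the derivatives at points of $(0,1)$. Otherwise some nonzero linear functional on $W$ would vanish at $\mathbf 1$ and be nonnegative on these derivatives. It would then vanish along $\gamma$, and hence on $W$.

By Steinitz, $\mathbf 1$ is interior to a polytope with vertices $\gamma'(t_1),\dots,\gamma'(t_M)$, where $M\le2N-2$. (If $H$ is a point, take $M=1$.) Let $C$ be the cone over its interior. Triangulating without new vertices gives continuous functions $a_l\ge0$ on $C$ with $w=\sum_l a_l(w)\gamma'(t_l)$, at most $N$ of which are nonzero at any $w$.

Choose closed balls $B_j\subset C$ around $b_j$. For $\mathbf w\in\prod_jB_j$, lay down consecutive intervals of lengths $\varepsilon a_l(w_1),\dots,\varepsilon a_l(w_r)$ starting at each $t_l$. For small $\varepsilon$ these $M$ blocks are disjoint. Let $E_j(\mathbf w)$ be the union of the $j$th intervals. Differentiability at the $t_l$ gives $\mu(E_j(\mathbf w))/\varepsilon\to w_j$ uniformly. So for small $\varepsilon$ the continuous map
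$$\mathbf w\mapsto\big(b_j+w_j-\mu(E_j(\mathbf w))/\varepsilon\big)_j$$
sends $\prod_jB_j$ into itself. A fixed point gives the required events. They use at most $rN$ intervals in $M$ blocks, and hence at most $rN+M$ switches. ∎

**Lemma 3.** *Suppose the belief $\pi_0$ is not an affine combination of the beliefs $\pi_1,\dots,\pi_n$.*

(a) *There are disjoint events $A,B$, each a union of at most $n+1$ intervals, with $\pi_i(A)=\pi_i(B)=\pi_0(B)\ne\pi_0(A)$ for all $i\ge1$.*

(b) *Some finite union of intervals $E$ has $\pi_i(E)=1/2\ne\pi_0(E)$ for all $i\ge1$.*

*Proof.* No linear relation among $\pi_0,\dots,\pi_n$ involves $\pi_0$. So for $\mu=(\pi_0,\dots,\pi_n)$, the space $W$ contains $e_0=(1,0,\dots,0)$. Lemma 2 with $b_1=\mathbf 1+\eta e_0$ and $b_2=\mathbf 1$, for small $\eta>0$, gives (a). For (b), halve the complement of $A$ for all $n+1$ beliefs by Hobby–Rice, and add one half to $A$. ∎

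**Proof of Proposition 1.** Call $E$ *balanced* if $\pi_1(E)=\dots=\pi_n(E)$. By Lemma 3, it suffices to show $\pi_0(E)=\pi_n(E)$ for every balanced finite union of intervals. We ignore finite sets and use induction on the number $k$ of switches. The hypothesis covers $k\le2n-1$.

Let $k\ge2n$. Passing to the complement if necessary, assume that $E$ starts at 0, and let it consist of $m$ intervals. Then $k=2m-2$ if $E$ reaches 1, and $k=2m-1$ otherwise. In both cases $m\ge n+1$.

Let $\chi\colon\Omega\to\{\pm1\}$ change sign once in each of the $m-1$ gaps between these intervals. Apply Hobby–Rice to the $n-1$ measures $\chi\mathbf 1_E(\pi_j-\pi_n)$, and multiply the resulting function by $\chi$. The product alternates in sign across $m+n-1$ consecutive, possibly degenerate, intervals, each of which meets $E$ in an interval. Its signs split $E$ into two parts. Their $(\pi_j-\pi_n)$-measures are equal and sum to zero, so both parts are balanced.

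The pieces go alternately to the two parts. Each piece contributes at most two switches, and the first contributes at most one. So each part has at most $m+n-1\le2m-2$ switches. If $E$ reaches 1, the last piece also contributes at most one, and each part has at most $m+n-2\le2m-3$ switches. In either case both parts have fewer than $k$ switches, and additivity completes the induction. Example 2 gives the lower bound. ∎

**Proof of Theorem 4.** Example 3 gives the lower bound. Assume the restricted Pareto condition for $k=nd+3n-2$. Since $k\ge2n+2$, bets on the events in Lemma 3(a) would violate it. So $\pi_0$ is an affine combination of the $\pi_i$.

Choose $X\subset O$ whose utility vectors $(u_i(x))_{i\ge1}$ form a maximal affinely independent family. Choose an affine function of these vectors that equals $u_0$ on $X$. If $z\notin X$, then $|X|\le d+1$, and there is $\xi$ supported on $X\cup\{z\}$ with $\xi_z\ne0$, $\sum_x\xi_x=0$, and $u_i\cdot\xi=0$ for all $i\ge1$.

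By Lemma 2, some lottery $f$ gives probability $\varepsilon\xi_x$ to each $x\in X$ with $\xi_x>0$, and the rest to $z$. Construct $g$ in the same way from $-\xi$. Both have at most $(d+1)n+2n-2=k$ switches, and their distributions differ by $\varepsilon\xi$. All agents are indifferent between them, so $u_0\cdot\xi=0$. The affine function therefore equals $u_0$ at $z$ too. ∎

### B. Implications of Restricted Monotonicity with Few Switches

From now on, $\Phi$ is faithful and continuous. Openness and density refer to profiles with a fixed nonempty set of concerned agents. Spans and independence of utility functions are taken modulo constants.

We use two kinds of perturbation. First, an arbitrarily small change makes all beliefs vanish near 0 and 1, after which small masses can be placed there at will. Second, no nonempty open subset of $\mathcal U$ lies in a proper subspace, since its preimage under normalization is open.

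We call $\Phi$ **totally decided** at $P$ if it is decided at every subprofile with a concerned agent, including $P$. It **pools linearly** if $\pi_0$ is a convex combination of the concerned agents' beliefs wherever $\Phi$ is decided.

To prove linear pooling, it is enough to obtain an affine combination on a dense set of profiles with *private intervals*. This means that each concerned agent gives positive probability to some interval that is null for the others. The coefficients are then nonnegative, and convex combinations pass to limits.

**Lemma 4.** *Assume $\mathrm{RM}_2$. If $I_P=\{i\}$, then $\Phi(P)=(\pi_i,u_i)$. If $\Phi(P_{\sim i})=(\rho,v)$ with $v,u_i$ independent, then $i$ strictly ranks some pair of two-switch acts covered by case 1, so $\Phi$ is decided at $P$. Finally, $\Phi$ is totally decided on an open dense set.*

*Proof.* The first claim follows from Lemma 1(b). For the second, choose outcomes at which $(v,u_i)$ takes three non-collinear values. Label them so that $v(y)=cv(x)+(1-c)v(z)$ with $c\in[0,1]$. Compare $y$ with $xEz$, where $E$ comes from Lemma 1(c).

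Given $P$ and $i\in I_P$, either case 2 makes $\Phi$ decided at $P$, or the second claim does so after a small change of $u_i$. So $\Phi$ is decided on an open dense set. Now intersect over the finitely many subprofiles. ∎

**Lemma 5.** *Assume $\mathrm{RM}_k$, and let $\Phi$ be totally decided at $P$. If $E$ has at most $k$ switches and $\pi_i(E)=c\in\{0,1/2\}$ for all $i\in I_P$, then $\pi_0(E)=c$.*

*Proof.* Add the agents one at a time. At each step choose $x,y$ that the enlarged society ranks strictly. Apply $\mathrm{RM}_k$ to $xEy$ and $y$ if $c=0$, and to $xEy$ and $yEx$ if $c=1/2$. ∎

**Lemma 6.** *Assume $\mathrm{RM}_2$ and linear pooling. If $\Phi(P_{\sim i})=(\rho,v)$ with $v,u_i$ independent, then $u_0=\alpha v+\beta u_i+\gamma$ with $\beta\ge0$.*

*Proof.* Fix three outcomes at which $(v,u_i)$ takes non-collinear values, and choose $\alpha,\beta,\gamma$ so that the equation holds there. First suppose that all concerned agents' beliefs coincide on the subsets of an initial interval of positive probability. Then $\rho$ and $\pi_0$ coincide with them there.

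Let $\xi\ne0$ be supported on at most four outcomes, with $\sum_y\xi_y=0$. Choose $x$ so that, apart from $\xi_x$, at most two entries are positive and at most two are negative. Let $f$ assign consecutive intervals of probability $\varepsilon\xi_y$, starting at 0, to the outcomes $y\ne x$ with $\xi_y>0$, and yield $x$ afterwards. Construct $g$ in the same way from $-\xi$.

For small $\varepsilon$, each of these two-switch acts has the same distribution under $\rho,\pi_i,\pi_0$, and the two distributions differ by $\varepsilon\xi$. Hence $v\cdot\xi=0$ implies that $u_0\cdot\xi$ and $u_i\cdot\xi$ have the same sign. Applied to the three fixed outcomes, this gives $\beta>0$. Applied to their affine dependence with any fourth outcome, it gives the equation there.

In general, approximate $P$ by such profiles. By Lemma 4, $\Phi$ is continuous at both $P$ and $P_{\sim i}$, so the coefficients converge. ∎

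**Lemma 7.** *Let $\Psi$ be BARU or HARU. Assume $\mathrm{RM}_1$, and suppose that $\Phi=\Psi$ on a dense set for every nonempty set of concerned agents. Then $\Phi(P)=\Psi(P)$ whenever $\Phi$ is decided at $P$ or $I_P\ne I$. Under $\mathrm{RM}_2$, equality holds outside the common utility profiles.*

*Proof.* If $\Phi$ is decided and $S$ is non-constant, continuity gives equality.

Suppose $\Phi$ is decided and $S$ is constant. Fix $i\in I_P$. There are at least two outcomes $x$ whose removal leaves the infimum and supremum of $u_i$ unchanged. Changing $u_i(x)$ slightly keeps $\Phi$ decided and makes its utility function equivalent to $\pm\mathbf 1_x$. By continuity, $u_0$ is equivalent to $\pm\mathbf 1_x$ for two different $x$, which is impossible.

The remaining case is that $\Phi$ is not decided although $S(x)\ne S(y)$ for some $x,y$. If some agent is unconcerned, give this agent the utility function $\mathbf 1_z$ with $z\ne x,y$. By case 2, society becomes decided and is indifferent between $x$ and $y$. This contradicts the first paragraph.

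So $I_P=I$. By case 2, $\Phi$ is decided at each $P_{\sim i}$, with utility function $S-u_i$. Under $\mathrm{RM}_2$, Lemma 4 shows that $S-u_i$ and $u_i$ are dependent for all $i$. Hence each $u_i$ is equivalent to $\pm S$. ∎

**Proof of Theorem 3.** Function 2 proves the second part. Assume $\mathrm{RM}_3$.

*Step 1: Beliefs.* We show by induction on $|I_P|$ that $\Phi$ pools linearly, and that $\pi_0$ is an affine combination of $\rho$ and $\pi_i$ whenever $\Phi(P)=(\pi_0,u_0)$ and $\Phi(P_{\sim i})=(\rho,v)$. Lemma 4 covers $|I_P|=1$.

First suppose that all concerned agents' beliefs coincide on the subsets of some $[0,t_0]$ of probability $\delta\in(0,1)$. By induction, $\rho$ does too. If $E$ has at most three switches and $\rho(E)=\pi_i(E)=c$, then $\mathrm{RM}_3$ implies that $\pi_0(E)$ depends only on $c$. Call this value $h(c)$. By Lemma 1(c), $h$ is defined on $[0,1]$. Also, $h(0)=0$ and $h(1-c)=1-h(c)$. By Lemma 1(a), $\pi_0=\kappa\pi_i$ on $[0,t_0]$ for some $\kappa$.

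Let $c\in[0,1-\delta]$. Lemma 1(c), applied on $(t_0,1]$, gives an interval $L$ there whose common probability is $c$ or $1-\delta-c$. The events $[0,t]\cup L$ with $t\le t_0$ have at most three switches. So $h$ is affine with slope $\kappa$ on $[c,c+\delta]$ or on $[1-\delta-c,1-c]$. By the symmetry of $h$, the first alternative holds in either case. Hence $h$ is the identity, and Proposition 1 with $n=2$ shows that $\pi_0$ is an affine combination of $\rho$ and $\pi_i$.

Such profiles remain dense if we also require private intervals and that $\Phi$ be totally decided. This gives linear pooling. The second assertion passes to limits when $\rho\ne\pi_i$. When $\rho=\pi_i$, it follows directly from Lemma 1(a).

*Step 2: Arbitrary acts.* Case 2 of RM follows from $\mathrm{RM}_3$ and Lemma 4. In case 1, if $\Phi$ is decided at $P$, Step 1 shows that both acts have their agreed distributions under $\pi_0$.

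If $v,u_i$ are independent, Lemma 6 applies, and the strict comparison in Lemma 4 excludes $\beta=0$. So society ranks the acts as $i$ does.

If $v,u_i$ are dependent, then $i$ is indifferent between the acts, and we may assume that $\Phi$ is decided at $P$. Comparing constant acts with bets on the arcs of Lemma 1(c) shows that $u_0$ is an affine function of $v$. So society is indifferent too. ∎

### C. Implications of Independence of Redundant Acts with Two Switches

Assume the 2-switch axioms.

**Lemma 8.** *Let $J,J'$ be disjoint intervals, with $J'$ null for all concerned agents in $P$. Let $\sigma$ be an involution that exchanges $J$ and $J'$ by a decreasing homeomorphism and fixes all other points. Obtain $P'$ by replacing each $\pi_i$ with $\sigma_*\pi_i$. Then $\Phi(P)$ and $\Phi(P')$ agree on the $\sigma$-invariant two-switch acts. If $\Phi$ is totally decided at $P$, it is totally decided at $P'$.*

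*Proof.* Let $\mathcal E'$ consist of the invariant events. Every belief is non-atomic on $\mathcal E'$, since $\min\{t,\sigma(t)\}$ has an atomless distribution. Any act can be made invariant by changing it only on $J'$, which is null in $P$, or only on $J$, which is null in $P'$. So $\mathcal A(\mathcal E',O)$ is co-redundant for both profiles. Its members have the same distributions under $\pi_i$ and $\sigma_*\pi_i$, so $\mathrm{IRA}_2$ applies. For the last claim, apply this to constant acts in each subprofile. ∎

**Lemma 9.** *$\Phi$ pools linearly.*

*Proof.* It suffices to treat totally decided profiles that have private intervals and whose beliefs vanish outside some $(\delta,1-\delta)$ with $\delta>0$. By Lemma 5, $\pi_0$ vanishes there too. By Lemma 3(b), we must show $\pi_0(E)=1/2$ for each finite union of intervals $E\subset(\delta,1-\delta)$ to which all concerned agents give probability $1/2$.

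Let $t$ be a median of $\pi_0$. Up to finitely many points, write $E$ as a disjoint union of open intervals, each on one side of $t$. Move these intervals one at a time by Lemma 8. Those left of $t$ go to unused subintervals of $[0,\delta)$, and the others go to unused subintervals of $(1-\delta,1]$.

Consider one move, from $J$ to $J'$, with social beliefs $\pi$ before and $\pi'$ after, and suppose $t$ is a median of $\pi$. One of $[0,t]$ and $[t,1]$, say $H$, misses $J\cup J'$. Bets on $H$ and on its complement are invariant, so $\pi'(H)=1/2$ and $t$ remains a median. Subintervals of $H$ are invariant, so Lemma 1(a) gives $\pi'=\pi$ on $H$.

Any interval that misses $J\cup J'$ splits at $t$ into pieces of $\pi$-measure at most $1/2$. Each piece has the same $\pi$-measure as some subinterval of $H$, and hence also the same $\pi'$-measure. Thus $\pi'=\pi$ outside $J\cup J'$. Lemma 5 gives $\pi(J')=\pi'(J)=0$, so $\pi'(J')=\pi(J)$.

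After all moves, the arc $\Omega\setminus[\delta,1-\delta]$ has social probability $\pi_0(E)$, and it has probability $1/2$ for every concerned agent. Lemma 5 completes the proof. ∎

By anonymity, we may list only the concerned agents' preferences as arguments of $\Phi$. Let $a=(\pi_a,u_a)$ and $b=(\pi_b,u_b)$ have distinct beliefs and independent utilities. By Lemma 9, and by Lemma 6 applied to each agent, there are unique $\alpha,\beta\in[0,1]$ such that $\Phi(a,b)$ is represented by
$$\alpha\pi_a+(1-\alpha)\pi_b\qquad\text{and}\qquad\beta u_a+(1-\beta)u_b.$$

A **frame** assigns to three outcomes three non-collinear points of the unit square that together touch all four sides. A pair $(u_a,u_b)$ *has* the frame if it takes these values at these outcomes.

**Lemma 10.** *If the supports of $\pi_a,\pi_b$ are disjoint intervals and $(u_a,u_b)$ has a frame, then $\alpha=\beta=1/2$.*

*Proof.* We exchange first the utility functions and then the beliefs, without changing $(\alpha,\beta)$. Anonymity then gives the claim.

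*Step 1: Utility functions.* Fix the beliefs, and let a frame have outcomes $O'$. Since the supports are disjoint, acts with values in $O'$ attain every pair of expected utilities in $[0,1]^2$. So $\mathcal A(\mathcal E,O')$ is co-redundant. By non-collinearity, social utility is non-constant on $O'$, and its restriction to $O'$ determines $\beta$. By $\mathrm{IRA}_2$ and Lemma 1(b), the frame determines $(\alpha,\beta)$.

Two frames that agree on their common outcomes give the same weights, because some pair of utility functions has both. As $|O|\ge4$, we may therefore replace one point of a frame by a point placed on an unused outcome, provided the result is a frame. In particular, repeated replacements relabel the outcomes arbitrarily.

Every frame contains a corner of the square and a point off the diagonal through that corner. Replace the remaining point by the opposite corner, and then replace the off-diagonal point by a third corner. Any two triples of corners differ in at most one point. So all frames give the same weights, including those of $(u_a,u_b)$ and $(u_b,u_a)$.

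*Step 2: Beliefs.* Let $J$ and $L$ be the supports of $\pi_a$ and $\pi_b$. Let the support of $\pi_a'$ be an interval $J'$ disjoint from both. Matching quantiles in reverse order gives an involution as in Lemma 8 that carries $\pi_a$ to $\pi_a'$. Let $\alpha',\beta'$ be the new weights.

For $t\in J$, the closed interval between $t$ and $\sigma(t)$ is invariant. Either all these intervals miss $L$ or all their complements do. So for each $s\in[0,1]$, some invariant arc misses $L$ and has probability $s$ under both $\pi_a$ and $\pi_a'$.

Compare the arc for $s=1-\alpha$ with a subinterval of $L$ of $\pi_b$-probability $\alpha$. They are socially equally likely before the move, and hence after it. Thus $\alpha'(1-\alpha)=(1-\alpha')\alpha$, so $\alpha'=\alpha$.

These arcs and the complements of subintervals of $L$ realize every social probability in $[0,1]$. Comparing bets on them with constant acts gives $\beta'=\beta$. Finally, three moves, using an interval between $J$ and $L$, exchange the two beliefs. ∎

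**Proof of Theorem 1.** Function 1 proves the second part. For the first, by Lemma 7 it suffices to obtain BARU on a dense set for each $n=|I_P|$. Lemma 4 covers $n=1$.

*Step 1: Two agents.* By density, assume that $\pi_a,\pi_b$ both have support $[\delta,1]$, with $\delta>0$, and have different medians. Also assume that $u_a,u_b$ are independent and attain 0 and 1.

Choose $x$ with $u_a(x)=1$, and $y\ne x$ with $u_b(y)\in\{0,1\}$. Each of $u_a,u_b$ attains both 0 and 1 on some triple of outcomes containing $x,y$. Choose distinct $z,z'\notin\{x,y\}$ so that both triples lie in $\{x,y,z,z'\}$, and put $u_c=\mathbf 1_x+s\mathbf 1_z+s'\mathbf 1_{z'}$. For $(s,s')\in[0,1]^2$ outside at most three lines, both $(u_a,u_c)$ and $(u_b,u_c)$ have frames and $u_a,u_b,u_c$ are independent. Let $\pi_c$ be uniform on $[0,\delta/2]$. By Lemma 10, $\Phi(a,c)$ and $\Phi(b,c)$ are given by BARU.

By Lemma 6, the utility function of $\Phi(a,b,c)$ lies in both $\operatorname{span}(u_a+u_c,u_b)$ and $\operatorname{span}(u_b+u_c,u_a)$. It is therefore a nonzero multiple of $u_a+u_b+u_c$. It also lies in $\operatorname{span}(\beta u_a+(1-\beta)u_b,u_c)$, so $\beta=1/2$.

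Write the belief of $\Phi(a,b,c)$ as a convex combination $\lambda_a\pi_a+\lambda_b\pi_b+\lambda_c\pi_c$. Let $t$ be the median of $\pi_b$, and choose $r\le\delta/2$ with $\pi_c([r,t])=1-F_a(t)$. Both $\pi_b$ and $(\pi_a+\pi_c)/2$ give $[r,t]$ probability $1/2$. By $\mathrm{RM}_2$ so does society, which means
$$(\lambda_a-\lambda_c)\big(F_a(t)-\tfrac12\big)=0.$$
Thus $\lambda_a=\lambda_c$, and symmetrically $\lambda_b=\lambda_c$.

Now let $t$ be the median of $\alpha\pi_a+(1-\alpha)\pi_b$, and let $r$ be the median of $\pi_c$. The same argument for $[r,t]$ gives $F_a(t)+F_b(t)=1$. Since the medians of $\pi_a,\pi_b$ differ, $F_a(t)\ne F_b(t)$. Together with $\alpha F_a(t)+(1-\alpha)F_b(t)=1/2$, this gives $\alpha=1/2$.

*Step 2: Induction for $n\ge3$.* Number the concerned agents $1,\dots,n$. By density, assume that $\Phi$ is totally decided and that $S,u_1,u_2$ are independent. (Make $\sum_{j\ge3}u_j$ non-constant, then perturb $u_1$, then $u_2$.) Assume also that, for some $\varepsilon>0$ and all $i\ne j$, some interval $J_{ij}$ has probability $\varepsilon$ for $i$, probability $(n-1)\varepsilon$ for $j$, and probability 0 for the others.

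For $i=1,2$, induction and continuity show that $\Phi(P_{\sim i})$ is given by BARU. By Lemma 6, $u_0$ lies in both $\operatorname{span}(S,u_1)$ and $\operatorname{span}(S,u_2)$, so it is a multiple of $S$. The sign condition in that lemma makes the multiple positive.

Write $\pi_0=\sum_j\lambda_j\pi_j$. For $i=1,2$, both agent $i$ and $\Phi(P_{\sim i})$ give every $J_{ij}$ probability $\varepsilon$. By $\mathrm{RM}_2$, the number $\lambda_i+(n-1)\lambda_j$ does not depend on $j\ne i$. So all $\lambda_j$ are equal. ∎

### D. Implications of Time Consistency

**Proof of Theorem 2.** Function 1 proves the first sentence. For the converse, fix the concerned agents $1,\dots,n$ and write $\mathbf u=(u_1,\dots,u_n)$.

A **witness** for $\mathbf u$ is a finite set of outcomes that contains, for each $i$, outcomes with $u_i=0$ and $u_i=1$, as well as two outcomes whose utility vectors differ exactly in coordinate $i$. Call $\mathbf u$ **rich** if it has finite range and a witness. Rich utility profiles are dense: approximate by one with finite range, and perturb $n$ single outcomes in an infinite level set.

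Adding agents one at a time shows that society is indifferent between outcomes with equal utility vectors. It follows that society ranks two outcomes that differ only in coordinate $i$ as $i$ does. Subprofiles of rich profiles are rich. So if $\mathbf u$ is rich, $\Phi$ is totally decided for all beliefs. Fix such a $\mathbf u$ in Steps 1 and 2.

*Step 1: Social utility does not depend on beliefs.* Suppose every belief is a positive multiple of Lebesgue measure on some final interval. Conditioning on this interval gives the same profile as if all beliefs had been uniform. By time consistency, $u_0$ is the same as for uniform beliefs. Such belief profiles are dense, and continuity gives the claim.

*Step 2: Geometric pooling of tails.* Time consistency and Lemma 5 give
$$T_i(t)=\tfrac12T_i(s)>0\ \text{ for all } i\ge1\quad\Longrightarrow\quad T_0(t)=\tfrac12T_0(s).\tag{1}$$
Let $0<s<t$, and suppose that $y_i=T_i(t)/T_i(s)\in(1/2,1]$ for all $i$. We claim that $T_0(t)/T_0(s)$ depends only on $y=(y_1,\dots,y_n)$.

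Choose $0<b<s$ and dates $0=t_0<t_1<\cdots$ converging to $b$. Let $Q$ be the profile whose tails interpolate linearly between the values
$$T_i^Q(t_{2m})=2^{-m},\qquad T_i^Q(t_{2m+1})=2^{-m}y_i,$$
and vanish from $b$ on. Let $Q^m$ have tails that follow $Q$ up to $t_{2m}$, stay constant until $s$, and equal $2^{-m}T_i/T_i(s)$ afterwards. Then $Q^m\to Q$, and $Q^m$ conditioned on $[s,1]$ is $P^s$.

Along the dates $t_0,t_1,\dots,t_{2m-1},s,t$, each agent's tail in $Q^m$ halves every two steps. By (1), so does society's. Time consistency and continuity give
$$\frac{T_0(t)}{T_0(s)}=\frac{T_0^{Q^m}(t)}{T_0^{Q^m}(s)}=T_0^{Q^m}(t_1)\longrightarrow T_0^Q(t_1).$$
Any two instances with the same $y$ can use the same $Q$. This proves the claim.

Call the ratio $R(y)\in(0,1]$. Concatenating intervals gives $R(yy')=R(y)R(y')$ whenever the coordinatewise product $yy'$ lies in $(1/2,1]^n$. So $x\mapsto-\log R(e^{-x})$ is nonnegative and additive on $[0,\log2)^n$, and hence linear. Subdividing intervals and letting $s\to0$ yields
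$$T_0=\prod_iT_i^{\alpha_i},\qquad\alpha_i\ge0,\tag{2}$$
whenever all tails are positive on $[0,1)$. Continuity extends (2) to all beliefs, with factors of exponent zero omitted. By (1), $\sum_i\alpha_i=1$.

*Step 3: Comparing utility profiles.* Suppose two rich utility profiles coincide on a witness $O'$, and let their exponents be $\alpha$ and $\alpha'$. Give the agents uniform beliefs on disjoint intervals, with agent $i$'s interval first. Acts with values in $O'$ attain every vector of expected utilities in $[0,1]^n$, so $\mathcal A(\mathcal E,O')$ is co-redundant. By $\mathrm{IRA}_1$, the two social beliefs have the same medians.

On $i$'s interval, the social tails are $T_i^{\alpha_i}$ and $T_i^{\alpha_i'}$. If either exponent is positive, a median lies inside that interval, and this forces $\alpha_i=\alpha_i'$. Thus $\alpha=\alpha'$, and the social beliefs coincide. Comparing one-switch bets with constant acts now shows that the social utilities are equivalent on $O'$.

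*Step 4: Social utility is linear.* If all agents hold the same belief, then by (2) society holds it in every subprofile with a concerned agent. Adding agents one at a time with $\mathrm{RM}_1$, and using Step 1, gives for $c\in[0,1]$
$$\mathbf u(y)=c\,\mathbf u(x)+(1-c)\mathbf u(z)\quad\Longrightarrow\quad u_0(y)=c\,u_0(x)+(1-c)u_0(z).\tag{3}$$

Let $O'$ contain one outcome from each level set of $\mathbf u$. This set is a witness. Let $p,q$ be distributions on $O'$ with the same expected utility vector. Each can be built by finitely many binary mixtures. Redefine $\mathbf u$ outside $O'$, keeping its range finite, so that the utility vector of every intermediate and final mixture belongs to some outcome.

By (3), the new social utility function has equal expectations under $p$ and $q$. By Step 3, so does the original one. Hence $u_0$ is affine in $\mathbf u$ on $O'$, and by (3) with $c=1$ it is affine on all of $O$. The pairs in the witness show that its coefficients are unique and positive. Let $w$ be their vector, scaled to sum to 1.

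*Step 5: Equal weights.* By Step 3, rich profiles that coincide on a witness have the same $(\alpha,w)$. Take any two rich profiles, with witnesses $O_1$ and $O_2$. Choose a finite set $O_3$ disjoint from both, and assign utility vectors to it that make it a witness.

Form one profile that keeps the first profile's values on $O_1$, and another that keeps the second profile's values on $O_2$. Give both the assigned values on $O_3$ and zero elsewhere. In the resulting chain of four rich profiles, neighbors coincide on a witness. So $(\alpha,w)$ is the same for all rich profiles, and anonymity gives $\alpha_i=w_i=1/n$.

Thus $\Phi$ is HARU on a dense set, and Lemma 7 completes the proof. ∎
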